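# Online Square Packing with Predictions: A Proof by Hand

Claude

*Autonomous unpublished manuscript*

## Abstract

In online square packing, squares arrive one at a time and must be placed in as few unit bins as possible. Durocher, Kamali and Zamani Nezhad introduced the algorithm Reserve-and-Pack (RAP), which receives predictions of five item frequencies. They bound its consistency by $1.779\overline{9}$, using tables of bin areas and an integer program in 34 variables. We give a short proof by hand of the slightly stronger bound $16/9$. It assumes one tie-breaking rule that the description of RAP leaves open: a bin reserved up to side $4/5$ is preferred to a bin with more free space. Some rule is necessary, since we show that other choices can give a ratio above $1.81$. The same estimates recover the robustness bound $100/17$, provided that bins for items of size in $(1/3,2/5]$ are filled one at a time.

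## 1 Introduction

An instance of online square packing is a sequence $\sigma$ of squares, called *items*, whose sides, or *sizes*, lie in $(0,1]$. On arrival, each item must receive a permanent axis-parallel position in a unit square bin, without overlapping other items. An algorithm ALG has *competitive ratio* at most $\alpha$ if its number of bins satisfies $|\mathrm{ALG}(\sigma)|\le\alpha\,|\mathrm{OPT}(\sigma)|+O(1)$, where OPT is an optimal offline packing. With no information about the input, the ratio $2.0885$ is attainable [4], and no ratio below $1.75$ is [1].

Kamali and López-Ortiz [7] reached $1.84$ with logarithmically many bits of correct advice. In the prediction model [8], such information may be wrong. The ratio under correct predictions is the *consistency*, and the ratio under arbitrary predictions is the *robustness*. Durocher, Kamali and Zamani Nezhad [3] designed RAP for this model and stated the bounds $1.779\overline{9}$ and $100/17$ for these two ratios.

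Their consistency proof, the only one we know, tabulates the occupied area of more than a hundred bin types. It then assigns 35 numerical weights and maximizes the weight of a bin by an integer program with 34 variables and 61 constraints.

### 1.1 Contribution

We analyze the same algorithm with the same predictions, without using a computer.

- With the priority rule (P) of Section 2, RAP has consistency at most $16/9<1.779\overline{9}$ (Theorem 8). One quadratic estimate replaces the tabulated areas. The integer program is replaced by giving each item its area plus a bonus, which takes four nonzero values, and adding up three counting inequalities.
- With the filling rule (F) of Section 2, RAP has robustness at most $100/17$ (Theorem 9).

Both rules only settle choices that [3] leaves free. Rule (P) is used in a single case, which the argument of [3] does not cover. In that case, bins reserved for classes 1b or 2b may end with no smaller items, and the weights of [3, Table 3] give each such bin $0.765625$ instead of the required $1$. The Appendix shows that the bound $1.779\overline{9}$ is false if the choice is left arbitrary. Our other three cases hold for every choice.

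**Sources of ideas.** Cases I and II and the robustness argument follow [3]. Our counting inequalities are instances of the constraints in its integer program. Lemma 1 is due to Epstein and van Stee [5], and Lemma 3 to Fekete and Schepers [6]; we include short proofs of both. Products of one-dimensional weights, which we use in Case IV, appear in earlier analyses of harmonic packing [2, 5]. Choosing weights according to which bins remain unmatched is also standard; see [4].

## 2 The Reserve-and-Pack Algorithm

We restate the algorithm of [3].

**Item classification.** Items of size above $1/2$ are *large*, and those in $(1/3,1/2]$ are *medium*. They are subdivided as follows.

| 1a | 1b | 1c | 1d | 1e | 2a | 2b |
|---|---|---|---|---|---|---|
| $(\frac45,1]$ | $(\frac23,\frac45]$ | $(\frac35,\frac23]$ | $(\frac{11}{20},\frac35]$ | $(\frac12,\frac{11}{20}]$ | $(\frac25,\frac12]$ | $(\frac13,\frac25]$ |

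For $3\le c\le29$, class $c$ consists of the *small* items with size in $(\frac1{c+1},\frac1c]$. Class 30 consists of the *tiny* items, of size at most $1/30$.

**Preprocessing.** The predictions are the numbers of items in classes 1b, 1c, 1d, 1e and 2b. Each predicted item gets a *placeholder* of the maximum size in its class. A large placeholder has its own bin, and 2b placeholders share a bin in a $2\times2$ block. Thus each such bin has a reserved corner square of some side $r$. We call the bin *wide* if $r=4/5$ (classes 1b, 2b) and *narrow* if $r\le2/3$ (classes 1c, 1d, 1e). A bin is counted in the cost only if it receives an item.

**Online packing.** Items of class 1a are packed one per bin, and items of class 2a four per bin. Other large and medium items go to placeholders of their class. If none is free, a further bin of placeholders for that class is opened.

Small and tiny items go to square *containers* of side $1/i$, where $i=c$ for a small class $c$ and $i=5$ for tiny items. A bin with placeholders and no containers is *bare*. A 1e bin whose containers are exactly seven of class 4 is *critical*. When a class $c$ needs a container and has no unused one, RAP takes the first applicable step below.

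1. If $c\ge5$ and there is a critical bin, add containers in the square of side $3/4$ left by its seven containers, around the placeholder. They form an L-shape consisting of $k=\lfloor i/5\rfloor$ rows and columns of a $j\times j$ grid, where $j=\lfloor3i/4\rfloor$. This gives $k(2j-k)$ containers. The bin now has type $\langle\mathrm{1e},4,c\rangle$.
2. If there is a bare bin with $1/i\le1-r$, *tile* one such bin with the L-shape consisting of $k=\lfloor(1-r)i\rfloor$ rows and columns of the $i\times i$ grid [7]. This gives $k(2i-k)$ containers. If its placeholders have class $t$, the bin now has type $\langle t,c\rangle$.
3. Open a *small harmonic* bin with $i^2$ containers.

In Step 2, a narrow bin accepts every class $c\ge3$, and a wide bin accepts exactly the classes $c\ge5$. Tiling a narrow bin with class 3 gives five containers, and with class 4 it gives seven.

A small item occupies a container alone. Tiny items are packed by the method of [5]. Scale the container to side 1, so that a tiny item has size $s\le1/6$. There are unique integers $h\ge0$ and $6\le p\le11$ with $2^hs\in(\frac1{p+1},\frac1p]$. For each $p$ there is at most one active container, initially cut into $p^2$ equal cells. The item selects a smallest empty cell of side at least $2^{-h}/p$ in that container. The cell is quartered, then one of its quarters is quartered, and so on, until the item occupies a cell of side exactly $2^{-h}/p$. If no cell is suitable, the container is closed and a new one is activated.

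**Tie-breaking.** The two rules mentioned in the introduction are these.

- **(P)** In Step 2, choose a wide bin whenever one is eligible.
- **(F)** Fill the 2b placeholders of one bin before starting on another.

## 3 Consistency Analysis

**Overview.** Throughout this section the predictions are correct. Hence all bins with placeholders exist from the start, and all placeholders are eventually filled. We first bound the area in the bins of RAP from below and the contents of an arbitrary bin from above. We then distinguish cases by the bin types in the final packing.

A container is *full* if it holds a small item or is a closed tiny container. A used bin is *complete* if all its containers are full and it holds either zero or four medium items. Each class has unused containers in at most one bin, and at most six tiny containers are active. At most two bins hold between one and three medium items. Therefore all but $O(1)$ used bins are complete.

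We use the usual weighting argument. Suppose that items have nonnegative weights, that every complete bin of RAP weighs at least $A>0$, and that every feasible bin weighs at most $B$. Summing the weights gives $|\mathrm{RAP}(\sigma)|\le(B/A)\,|\mathrm{OPT}(\sigma)|+O(1)$, and we say that the ratio is at most $B/A$.

**Lemma 1** [5]. *A full container of side $1/i$ holds area at least $1/(i+1)^2$.*

**Proof.** This is clear for small items. Scale a closed tiny container to side 1. For each $h\ge1$ it has at most three empty cells of side $2^{-h}/p$. Indeed, such cells are created only when none is empty, and one of the four new cells is at once occupied or quartered. Since the container was closed, it has no empty cell of side $1/p$. Its empty cells thus have total area at most $3p^{-2}\sum_{h\ge1}4^{-h}=p^{-2}$.

Each item fills at least the fraction $p^2/(p+1)^2$ of its cell. The occupied fraction of the container is therefore at least $(p-1)/(p+1)\ge5/7$. Before scaling, this is an area of at least $1/35>1/36$. □

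**Lemma 2.** *When its containers are full, a tiling made in Step 2 holds area at least*

- *$17/100$ in a wide bin;*
- *$1/4$ in a narrow bin;*
- *$3/8$ in a 1d or 1e bin, if $i\ge5$.*

*When full, the containers added in Step 1 hold area at least $1/20$.*

**Proof.** Put $u=k/(i+1)$. By Lemma 1, the area in $k\ge1$ rows and columns of the $i\times i$ grid is at least
$$\frac{k(2i-k)}{(i+1)^2}=2u-\Bigl(1+\frac2k\Bigr)u^2 .$$
This is at least $2u-3u^2$, which increases on $[0,\frac13]$. For $k\ge2$ it is at least $2u-2u^2$, which increases on $[0,\frac12]$. In the three situations, the tiling has at least the following number $k$ of rows and columns.

- $k=\lfloor i/5\rfloor\ge1$. Then $i+1\le5k+5\le10k$, so $\frac1{10}\le u\le\frac15$.
- $k=\lfloor i/3\rfloor\ge1$. Then $i+1\le3k+3\le6k$, so $\frac16\le u\le\frac13$.
- $k=\lfloor2i/5\rfloor\ge2$. Then $i+1\le(5k+6)/2\le4k$, so $\frac14\le u\le\frac25$.

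Substituting the left endpoints gives the three bounds. In Step 1 we have $j\ge3k$ and $i+1\le10k$, so the area is at least $5k^2/(10k)^2=1/20$. □

Adding the large or medium items gives Table 1, which covers every complete bin that is not bare.

| Bin | Occupied area is at least |
|---|---|
| 1a or 2a | $0.64$ |
| tiled 1b or 2b | $4/9+0.17>0.6144$ |
| tiled 1c | $0.36+1/4=0.61$ |
| $\langle\mathrm{1d},c\rangle$ or $\langle\mathrm{1e},c\rangle$, $c\ge5$ | $1/4+3/8=0.625$ |
| $\langle\mathrm{1d},3\rangle$ or $\langle\mathrm{1e},3\rangle$ | $1/4+5/16=9/16$ |
| $\langle\mathrm{1d},4\rangle$ | $0.55^2+7/25>0.58$ |
| critical, that is, $\langle\mathrm{1e},4\rangle$ | $1/4+7/25=0.53$ |
| $\langle\mathrm{1e},4,c\rangle$ | $0.53+1/20=0.58$ |
| small harmonic | $i^2/(i+1)^2\ge9/16$ |

*Table 1: Areas of complete bins.*

We next bound the contents of an arbitrary bin.

**Lemma 3** [6]. *Let $f\ge0$ satisfy $\sum f(x)\le C$ for every finite multiset of sizes with $\sum x\le1$. Then the sizes of the items in any bin satisfy $\sum f(x)^2\le C^2$.*

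**Proof.** For an item $Q$, let $f(Q)$ be the value of $f$ at its size. Write $P\prec Q$ if the horizontal projection of $P$ ends no later than that of $Q$ begins. Let $X(Q)$ be the maximum of $f(P_1)+\dots+f(P_t)$ over chains $P_1\prec\dots\prec P_t\prec Q$ with $t\ge0$. The sizes in a chain sum to at most 1, so $X(Q)+f(Q)\le C$. Also, $P\prec Q$ implies $X(P)+f(P)\le X(Q)$. Define $Y(Q)$ in the same way vertically.

Any two items are separated horizontally or vertically. Hence the squares of side $f(Q)$ with lower left corners $(X(Q),Y(Q))$ have disjoint interiors and lie in $[0,C]^2$. Comparing areas proves the claim. □

For an integer $q\ge2$, the function $f(x)=\lceil qx\rceil-1$ takes integer values smaller than $qx$, so Lemma 3 applies with $C=q-1$. Suppose that a bin holds $\ell$ large items, $m$ medium items, $a$ items of class 3 and $b$ items of class 4. Taking $q=2,\dots,6$ gives
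$$\ell\le1,\qquad \ell+m\le4,\tag{1}$$
$$4\ell+m+a\le9,\tag{2}$$
$$4\ell+m+a+b\le16,\tag{3}$$
$$9\ell+4m+a+b\le25.\tag{4}$$

**Case I: No small harmonic bin.**

**Lemma 4.** *If the final packing has no small harmonic bin, the ratio is at most $7/4$.*

**Proof.** Give large items weight 4, medium items weight 1, and all others weight 0. Every complete bin weighs 4. By (1), any bin weighs $3\ell+(\ell+m)\le7$. □

**Case II: No bare bin and no critical bin.**

**Lemma 5.** *If the final packing has no bare or critical bin, the ratio is at most $16/9$.*

**Proof.** Use area as the weight. By Table 1, every complete bin weighs at least $9/16$. □

**Case III: A critical bin, but no bare bin.** This argument replaces the integer program.

**Lemma 6.** *If the final packing has a critical bin and no bare bin, the ratio is at most $16/9$.*

**Proof.** A bin that ends critical was bare or critical at all times. Thus Step 3 was never reached for a class $c\ge5$, and all small harmonic bins have class 3 or 4. Let the weight of an item be its area plus the following bonus.

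| large | medium | class 3 | class 4 | other |
|---|---|---|---|---|
| $0.2$ | $0.0464$ | $0.0264$ | $0.01$ | $0$ |

Table 1 shows that every complete bin weighs at least $0.8$:

- A bin with a large item either has area at least $0.6$, or has area at least $0.53$ and contains five items of class 3 or seven of class 4. These small items have total bonus at least $0.07$. In both cases, the bonus of the large item brings the weight to at least $0.8$.
- A bin with four medium items weighs at least $0.6144+4(0.0464)=0.8$.
- A small harmonic bin weighs at least $9/16+9(0.0264)>0.8$ for class 3, and at least $16/25+16(0.01)=0.8$ for class 4.

In an arbitrary bin, the total bonus is
$$0.2\,\ell+0.0164\,(m+a)+0.01\,(3m+a+b).$$
Adding (3) to twice (4) gives $3(3m+a+b)\le66-22\ell$. We combine this with (2).

- If $\ell=0$, then $m+a\le9$ and $3m+a+b\le22$, so the bonus is at most $0.3676$.
- If $\ell=1$, then $m+a\le5$ and, by integrality, $3m+a+b\le14$. The bonus is at most $0.2+0.082+0.14=0.422$.

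Every bin therefore weighs at most $1.422$, and $1.422/0.8=1.7775<16/9$. □

**Case IV: A bare bin and a small harmonic bin.** Only this case uses (P).

**Lemma 7.** *Under (P), if the final packing has a bare bin and a small harmonic bin, the ratio is at most $16/9$.*

**Proof.** A bin that ends bare was bare at all times. It cannot be narrow, since then Step 3 would never have been reached. So all narrow bins are tiled, and a bare wide bin was always available. By (P), every request of a class $c\ge5$ was served in Step 1 or in a wide bin. Consequently all small harmonic bins, and all Step 2 tilings of narrow bins, have class 3 or 4.

Give an item of size $x$ weight $f(x)^2$, where $f$ is as follows.

| $x$ | $(\frac23,1]$ | $(\frac12,\frac23]$ | $(\frac13,\frac12]$ | $(\frac14,\frac13]$ | $(\frac15,\frac14]$ | $(0,\frac15]$ |
|---|---|---|---|---|---|---|
| $f(x)$ | 12 | 9 | 6 | 4 | 3 | 0 |

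A complete narrow bin weighs at least $9^2+\min(5\cdot4^2,\,7\cdot3^2)=144$. Any other complete bin contains a 1a or 1b item, four medium items, nine items of class 3, or sixteen items of class 4. Each of these groups weighs $144$.

Now take sizes with sum at most 1, of which $t$ are in class 3, and let $S$ be the sum of their $f$-values. We have $f(x)<18x$ everywhere, and $f(x)<18x-\frac12$ on class 3. Hence $S<18-t/2$. Moreover $S\equiv t\pmod3$, so $S=17$ would force $t\ge2$ and thus $S<17$. It follows that $S\le16$. By Lemma 3, every bin weighs at most $256$, and $256/144=16/9$. □

**Combining the cases.**

**Theorem 8.** *RAP with rule (P) has consistency at most $16/9<1.779\overline{9}$.*

**Proof.** If the final packing has no bare bin, apply Lemma 5 or Lemma 6. Otherwise apply Lemma 4 or Lemma 7. □

## 4 Robustness Analysis

With Lemma 2 in place of a table, the area argument of [3] takes a few lines.

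**Theorem 9.** *RAP with rule (F) has robustness at most $100/17<5.89$.*

**Proof.** By (F), only $O(1)$ bins hold between one and three medium items, whatever the predictions. The count of containers that are not full did not depend on the predictions. So all but $O(1)$ used bins are again complete.

A complete bin with a large item or four medium items has occupied area above $1/4$. Any other complete bin is a small harmonic bin or contains a full Step 2 tiling. By Lemmas 1 and 2, which do not involve the predictions, its occupied area is at least $17/100$. Using area as the weight proves the bound. □

## 5 Concluding Remarks

With rules (P) and (F), RAP has consistency at most $16/9$ and robustness at most $100/17$. The analysis needs no individual weights for classes 5 to 30: in each case, these items weigh either their area or nothing. We do not know the exact consistency of RAP under (P).

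## References

[1] J. Balogh, J. Békési, G. Dósa, L. Epstein and A. Levin. Lower bounds for several online variants of bin packing. arXiv:1708.03228, 2017.

[2] A. Caprara. Packing 2-dimensional bins in harmony. In *Proc. 43rd FOCS*, 2002.

[3] S. Durocher, S. Kamali and P. Zamani Nezhad. Online square packing with predictions. In *Proc. CCCG*, 2023.

[4] L. Epstein and L. Mualem. Online bin packing of squares and cubes. *Algorithmica* 85(5):1415–1458, 2023.

[5] L. Epstein and R. van Stee. Optimal online algorithms for multidimensional packing problems. *SIAM J. Comput.* 35, 2005.

[6] S. P. Fekete and J. Schepers. A general framework for bounds for higher-dimensional orthogonal packing problems. arXiv:cs/0402044, 2004.

[7] S. Kamali and A. López-Ortiz. Almost online square packing. In *Proc. CCCG*, 2014.

[8] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *J. ACM* 68(4), 2021.

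## Appendix (Why a Tie-Breaking Rule Is Needed)

This example is not used in the proofs above.

**Proposition 10.** *If Step 2 prefers narrow bins, the consistency of RAP is at least $457/252>1.81$.*

**Proof.** The following eight items fit in one bin, where coordinates refer to lower left corners:

- one of size $0.501$ at $(0,0)$;
- three of size $0.334$ in the other corners of the bin;
- two of size $0.251$, at $(0.749,0.334)$ and $(0.334,0.749)$;
- two of size $0.201$, at $(0.535,0.334)$ and $(0.334,0.535)$.

They leave free a finite union of rectangles with total area above $0.207$. Take $N$ copies of these items, where $252$ divides $N$. Add $(3N/7)\cdot16\cdot36\cdot4^h$ tiny items of size $1.01/(35\cdot2^h)$, whose total area is below $0.206N$. For a sufficiently large fixed $h$, these fit in the free regions, so $|\mathrm{OPT}(\sigma)|=N$.

Present the items in increasing order of size, with correct predictions. RAP reserves $N$ bins of class 1e and $3N/4$ bins of class 2b. A tiny container takes $36\cdot4^h$ of the tiny items, and a 1e bin takes 16 such containers. The tiny items therefore use $3N/7$ of the 1e bins, and the $2N$ items of class 4 use another $2N/7$. The remaining $2N/7$ bins of class 1e take $10N/7$ items of class 3. The other $4N/7$ items of class 3 need $4N/63$ small harmonic bins. The total cost is $N+3N/4+4N/63=457N/252$. □
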